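\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sW}{\mathcal W}
\newcommand{\sX}{\mathcal X}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\Rb}{\mathfrak R^{\rm b}}
\DeclareMathOperator{\sign}{sign}

\title{Occupancy-Ratio Realizability beyond Geometric Discounting:\\ The Exact Minimax Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Laan and Kallus showed that a discounted policy value can be estimated offline when the occupancy ratio lies in a known class, with no completeness condition. We determine how far this extends to other weightings of time, such as finite horizons, time limits, and hyperbolic discounts. Let rewards in $[-1,1]$ be weighted by the law of $\lfloor H\tau\rfloor$, where $\tau\sim\alpha$, and suppose the corresponding time-averaged occupancy ratio is realizable. For all sample sizes with $H^2\ll n\le e^{o(H)}$, the minimax error converges to
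\[
\delta(\alpha)=\min_{\beta\ge0}\|\alpha+\beta\alpha'\|,
\]
where the norm is total variation on $(0,\infty)$. This constant vanishes only for exponential laws, up to an atom at zero. It equals $2^{1/p}-1$ for the hyperbolic discount $(1+s)^{-p}$. For a finite horizon it equals $1$, the error of ignoring the data. The lower bound holds with two candidate ratios, bounded concentrability, and whole trajectories from a known behavior policy. For a fixed weight sequence, rollouts of some bounded length suffice exactly when its generating function is rational. For the weights $(1+t)^{-p}$, the minimax rate from behavior trajectories is $(\log n)^{1-p}$, which importance sampling attains without any ratio model.
\end{abstract}

\section{Introduction}

The value of a target policy is the mean reward under its occupancy measure, a weighted average over time of its state--action distributions. The density of this measure relative to the offline distribution is the occupancy ratio. If the ratio is known, reweighting the observed rewards estimates the value, however time is weighted. This is how marginalized importance sampling avoids the exponential variance of trajectory weights \cite{liu,xie}.

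Van der Laan and Kallus \cite{fore} proved that, for geometric weights, it is enough to know a class containing the ratio. Their fitted occupancy-ratio evaluation (\textsc{FORE}) iterates a projected adjoint Bellman equation over a convex class of log-ratios. Its error is polynomial in the effective horizon and vanishes with the sample size. It needs no value class, critic class, or completeness condition.

Neither the assumption nor the conclusion of that result requires geometric weights in order to be stated. The average reward over $H$ steps has an occupancy ratio, and so does a return with a time limit or a hyperbolic discount. The fixed-point equation behind \textsc{FORE}, however, uses memorylessness. We ask whether another method could remove this restriction.

No method can, and the loss can be computed exactly. To each shape $\alpha$ of the time weights we attach a number $\delta(\alpha)\in[0,1]$. At long horizons, any error above $\delta(\alpha)$ is attainable from $O(H^2)$ transitions. Any error below $\delta(\alpha)$ requires exponentially many, even when the ratio is one of two known functions.

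\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We identify the limiting minimax error for every shape of the time weights (Theorem~\ref{thm:main}). It does not depend on the size of the ratio class or on the bound on its members.
\item We construct pairs of problems whose target-policy rollouts cannot be distinguished for $cH$ steps, although their values differ by nearly $2\delta(\alpha)$. These problems satisfy the coverage and regularity conditions of \cite{fore}, uniformly in $H$.
\item For fixed weights, we show that one-step data suffice exactly for quasi-hyperbolic discounting. Rollouts of some bounded length suffice exactly for rational generating functions (Theorem~\ref{thm:rational}).
\item We evaluate $\delta$ for common criteria and obtain the logarithmic minimax rate for a fixed hyperbolic discount (Section~\ref{sec:applications}).
\end{enumerate}

\subsection{Related Work}

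\paragraph{Occupancy-ratio estimation.}
Minimax estimators enforce the discounted or stationary balance equation against a critic class \cite{liu,uehara}. The closest work is \cite{fore}, which dispenses with that class. Van der Laan, Syrgkanis, and Kallus \cite{pbv} treat finite candidate classes by a tournament with pairwise log-ratio critics. Both papers rely on an exact adjoint Bellman equation. Our estimator applies the tournament idea to an inexact equation and uses the sign critics of minimum-distance density estimation \cite{yatracos}. Subtracting a balance score from a reweighted value also appears in the value intervals of \cite{jianghuang}. Finite-horizon methods \cite{xie,huang} estimate a separate ratio for each time step. We assume a model only for the single ratio that represents the value.

\paragraph{Lower bounds for offline evaluation.}
Foster et al.\ \cite{foster} and Jia et al.\ \cite{jia} show that value realizability and concentrability are insufficient for offline reinforcement learning. The latter prove a bound exponential in the horizon for trajectory data. These results do not assume a realizable ratio. We borrow their device of hiding a latent chain in a large, randomly relabeled state space (Lemma~\ref{lem:hide}). We also use the classical gluing of consistent overlapping marginals \cite{vorobev}. The main new step is the construction of those marginals (Proposition~\ref{prop:ladder}).

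\paragraph{General discounting.}
Quasi-hyperbolic discounting is standard in economics \cite{laibson}. Fedus et al.\ \cite{fedus} compute hyperbolic values by combining value functions for many geometric discounts. The operator $m\mapsto m-\beta m'$ underlying $\delta$ is, up to a constant factor, the Stein operator of the exponential law \cite{pekoz}. We are not aware of an earlier connection between this operator and minimax policy evaluation.

\section{Setup and Approximate Adjoint Bellman Identification}

\subsection{MDP, horizon law, and target occupancy}

Consider a finite time-homogeneous MDP with state--action space $\sX$, target policy $\pi$, and reward $r:\sX\to[-1,1]$. Let $P$ be the state--action kernel induced by $\pi$, let $d_0$ be the target initial law, and put $d_t=d_0P^t$. We write $\mu(f)=\int f\,d\mu$.

A \emph{horizon law} is the probability sequence $a=(a_t)_{t\ge0}$ of a random time $N$. Its occupancy measure, its ratio relative to the offline distribution $\nu$, and its value are
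\[
d_a=\sum_{t\ge0}a_td_t,\qquad \omega_a=d_a/\nu,\qquad V=d_a(r)=\nu(\omega_ar).
\]
The setting of \cite{fore} is $a_t=(1-\gamma)\gamma^t$. Fix constants $M\ge2$ and $C\ge4$.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item \textit{Coverage.} $d_0\ll\nu$ and $\nu P\ll\nu$.
\item \textit{Ratio realizability.} $\omega_a\in\sW$, where $\sW$ is a class of at most $M$ functions $\sX\to[0,C]$.
\end{enumerate}

The estimator knows $\sX$, $\pi$, $r$, $a$, and $\sW$. We consider two kinds of data.
\begin{itemize}
\item \textit{Target rollouts of length $k\ge1$.} There are $n$ independent paths $(X_0,\dots,X_k)$ of $P$ started from $\nu$, and $n$ more started from $d_0$. For $k=1$ this is the sample of \cite{fore}, with a successor added to each initial draw.
\item \textit{Behavior trajectories.} There are two actions, the behavior policy chooses between them uniformly, and $\nu$ is stationary for it. There are $n$ independent behavior trajectories started from $\nu$, and $n$ more started from the initial state law. Each has $n$ transitions.
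\end{itemize}
Let $\Risk_{n,k}(a)$ and $\Rb_n(a)$ denote the minimax risk $\inf_{\widehat V}\sup E|\widehat V-V|$ in the two cases. The supremum is over all problems satisfying (A1) and (A2), with any finite number of states. The estimator $\widehat V=0$ shows that both risks are at most $1$.

\subsection{The residual of the adjoint Bellman equation}

For $q=(q_0,\dots,q_k)$, put $b_t=\sum_jq_ja_{t-j}$, with $a_t=0$ for $t<0$. Then
\begin{equation}\label{eq:adjoint}
\sum_{j=0}^kq_j\,d_aP^j=\sum_{t\le k}b_td_t+\sum_{t>k}b_td_t .
\end{equation}
Given $\omega_a$, rollouts of length $k$ estimate everything here except the last sum. That sum has total variation at most
\[
\Delta(q)=\sum_{t>k}|b_t|.
\]
For geometric weights and $q=(1,-\gamma)/(1-\gamma)$, the last sum is zero and \eqref{eq:adjoint} is the adjoint Bellman equation.

Now let $\tau\sim\alpha$ take values in $[0,\infty)$, and let $a^H$ be the law of $\lfloor H\tau\rfloor$ for an integer $H\ge1$. With $q=(1+\beta H,-\beta H)$, the sequence $b$ discretizes $\alpha+\beta\alpha'$, where $\alpha'$ is the distributional derivative on $(0,\infty)$. Let $\mathcal M=\{m\in C_c^\infty(0,\infty):\|m\|_\infty\le1\}$ and define
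\[
\delta(\alpha)=\inf_{\beta\ge0}\|\alpha+\beta\alpha'\|,
\qquad
\|\alpha+\beta\alpha'\|=\sup_{m\in\mathcal M}\alpha(m-\beta m').
\]
For a smooth density, this norm is $\int_0^\infty|\alpha(s)+\beta\alpha'(s)|\,ds$.

\begin{lemma}[Dual form]\label{lem:dual}
The infimum defining $\delta(\alpha)$ is attained, and
\[
\delta(\alpha)=\sup\{\alpha(m):m\in\mathcal M,\ \alpha(m')\le0\}.
\]
Moreover, $\delta(\alpha)=0$ if and only if $\alpha$ is a mixture of an exponential law and a point mass at zero.
\end{lemma}

\section{Estimation from an Approximate Balance Equation}

For a candidate $\omega$ and a critic $f$, define
\[
\mathcal B(\omega,f)=E_\nu\Big\{\omega(X_0)\sum_{j=0}^kq_jf(X_j)\Big\}-\sum_{t\le k}b_td_t(f).
\]
Let $\mathcal F=\{\sign(\omega-\omega'):\omega,\omega'\in\sW\}$. Each candidate has a score $\mathsf s(\omega)=\max_{f\in\mathcal F}|\mathcal B(\omega,f)|$ and a value $V(\omega)=\nu(\omega r)$. Replace all expectations by sample averages, indicated by hats, and set
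\[
\widehat V=\max_{\omega\in\sW}\{\widehat V(\omega)-\widehat{\mathsf s}(\omega)\}.
\]

\begin{proposition}[Upper bound]\label{prop:upper}
If $q_0-\sum_{j\ge1}|q_j|\ge1$, then
\[
\Risk_{n,k}(a)\le\Delta(q)+8C\|q\|_1\sqrt{\frac{\log M}{n}} .
\]
For $k=1$, the same bound holds for $\Rb_n(a)$.
\end{proposition}

\begin{proof}
By \eqref{eq:adjoint}, $\mathsf s(\omega_a)\le\Delta(q)$. For $f=\sign(\omega-\omega_a)$, the condition on $q$ gives
\[
|V(\omega)-V|\le\nu(|\omega-\omega_a|)\le\mathcal B(\omega,f)-\mathcal B(\omega_a,f)\le\mathsf s(\omega)+\Delta(q).
\]
Hence $\max_\omega\{V(\omega)-\mathsf s(\omega)\}$ is at most $V+\Delta(q)$. Taking $\omega=\omega_a$ shows that it is at least $V-\Delta(q)$.

Sampling changes this maximum by at most $\max|\widehat V(\omega)-V(\omega)|+\max|\widehat{\mathcal B}-\mathcal B|$. Each of these two maxima is over at most $M^3$ sample averages. Their summands are bounded by $C$ and by $(C+2)\|q\|_1$, respectively. Hoeffding's maximal inequality bounds the expected change by $(2C+2)\|q\|_1\{2\log(2M^3)/n\}^{1/2}$, which gives the stated constant.

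With behavior trajectories and $k=1$, use the first transition of each trajectory and replace $f(X_t)$ by its target-policy average at the state $S_t$, for $t=1$ and for initial draws. In the estimate of $d_1(f)$, multiply by the action weight $2\pi(A_0\mid S_0)\le2$. The estimates are unbiased and obey the same bounds.
\end{proof}

For comparison, truncation needs no ratio class. Averaging $\sum_{t\le j}a_tr(X_t)$ over the paths from the initial law gives
\begin{equation}\label{eq:truncate}
\Risk_{n,j}(a)\le\Pr(N>j)+n^{-1/2},
\qquad
\Rb_n(a)\le\Pr(N>j)+(2^{j+1}/n)^{1/2}\quad(j<n).
\end{equation}
The second bound uses the trajectory importance weight, which has mean one and is at most $2^{j+1}$.

\section{Minimax Error under Ratio Realizability}

\subsection{A finite-horizon example}\label{sec:cycle}

Let $a$ be uniform on $\{0,\dots,H-1\}$, with $H>2k+2$. Let $P$ move deterministically around a cycle whose rewards are
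\[
\underbrace{0,\dots,0}_{k+1},\ \underbrace{1,\dots,1}_{H-2k-2},\ \underbrace{0,\dots,0}_{k+1},\ \underbrace{-1,\dots,-1}_{H-2k-2},
\]
and let $\nu$ be uniform. For $\theta=\pm1$, start at the first state of the zero block that precedes the rewards $\theta$. In $H$ steps the chain visits exactly the states whose reward is not $-\theta$. Thus $\omega_a\propto\mathbf 1\{r\ne-\theta\}$ is a function of the reward and is at most $2$.

The rewards along a rollout from $\nu$ have the same law for both signs, and the rewards along a $k$-step rollout from $d_0$ are all zero. Once the identities of the states are hidden, nothing else is observable. Lemma~\ref{lem:hide} therefore gives, for every $n$,
\[
\Risk_{n,k}(a)\ge1-\frac{2k+2}{H}.
\]
This example depends on the weights being flat. With strictly decreasing weights, the ratio would reveal the position on the cycle. The general case needs a different construction.

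\subsection{The exact minimax error}

\begin{theorem}[Exact minimax error]\label{thm:main}
Let $\alpha$ be any probability law on $[0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item For every $v<\delta(\alpha)$ there is $c>0$ such that, for all large $H$,
\[
\Risk_{n,k}(a^H)\ge v\quad(n\ge1,\ k\le cH),
\qquad
\Rb_n(a^H)\ge v\quad(n\le e^{cH}).
\]
\item There is $C_\alpha<\infty$ such that, for all $n$, $k$, and $H$,
\[
\max\{\Risk_{n,k}(a^H),\Rb_n(a^H)\}\le\delta(\alpha)+C_\alpha\left\{\frac1H+CH\sqrt{\frac{\log M}{n}}\right\}.
\]
\end{enumerate}
Consequently, if $H\to\infty$ with $n/H^2\to\infty$, $\log n=o(H)$, and $k=o(H)$, then both risks converge to $\delta(\alpha)$.
\end{theorem}

\begin{proof}[Proof sketch]
Part (b) follows from Proposition~\ref{prop:upper} with $q=(1+\beta H,-\beta H)$.

For (a), take a nearly optimal $m$ in Lemma~\ref{lem:dual}. We build a reward process on a fine grid in $[-1,1]$ whose mean at time $t$ is close to $\theta m(t/H)$. The value is then close to $\theta\alpha(m)$. Since $m$ vanishes near zero, the initial rollouts carry no information about $\theta$. Since $\alpha(m')<0$, the process seen from the random time $N$ drifts toward zero. The same drift arises from a stationary, mean-reverting walk whose starting point has been reweighted by $1+\theta\epsilon z$. Attributing this factor to the occupancy ratio makes the one-step offline data independent of $\theta$. Finally, we correlate consecutive jumps of the walk so that the agreement is exact for $cH$ steps. The required correlations solve a triangular renewal equation. Appendices~\ref{app:reduction}--\ref{app:main} give the full proof.
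\end{proof}

\paragraph{Horizon dependence.}
For any fixed accuracy, \eqref{eq:truncate} with $j=O(H)$ shows that $e^{O(H)}$ behavior transitions suffice. The sample complexity is therefore $O(H^2\log M)$ at accuracies above $\delta(\alpha)$ and $e^{\Theta(H)}$ at accuracies below it. Between these sample sizes, more data do not reduce the limiting error. The optimal estimator uses the one-step balance operator of a single geometric discount, $\gamma=\beta H/(1+\beta H)$.

\paragraph{Coverage of the hard problems.}
In the rollout problems of part (a), all ratios $d_t/\nu$ and $\nu P^t/\nu$ lie in $[1/C_{\rm cov},C_{\rm cov}]$, where $C_{\rm cov}$ depends only on $\alpha$ and $v$. The two candidates $\omega_\pm$ are bounded above and away from zero. Hence the convex hull of $\{0,\log\omega_+,\log\omega_-\}$ satisfies Conditions A1--A6 of \cite{fore}, with $\omega_a$ in place of the discounted ratio and with constants independent of $H$. The only hypothesis of their finite-sample theorem that fails is that the weights are geometric.

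\subsection{Fixed horizon laws}

We next fix $a$ and ask when the error can be driven to zero.

\begin{theorem}[Rational horizon laws]\label{thm:rational}
Let $a$ be any horizon law.
\begin{enumerate}[label=(\alph*)]
\item If $\Risk_{n,k}(a)\to0$ as $n\to\infty$, then there are $c_1,\dots,c_k$ with $a_t=\sum_{j=1}^kc_ja_{t-j}$ for all $t>k$.
\item $\Risk_{n,k}(a)\to0$ for some finite $k$ if and only if $\sum_ta_t\zeta^t$ is a rational function of $\zeta$.
\item $\Risk_{n,1}(a)\to0$ if and only if $a$ is quasi-hyperbolic, that is, $a_{t+1}=\gamma a_t$ for some $\gamma\in[0,1)$ and all $t\ge1$.
\end{enumerate}
In the positive cases of (b) and (c), the rate $O(\sqrt{\log M/n})$ is attained, for a suitable $k$ in (b).
\end{theorem}

\section{Applications to Policy Evaluation}\label{sec:applications}

\subsection{Time limits and mixed discounts}

\begin{corollary}[Explicit errors]\label{cor:table}
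The limiting minimax error takes the following values.
\begin{center}\normalfont
\begin{tabular}{lll}
\toprule
Criterion & Density of $\alpha$, up to a constant & $\delta(\alpha)$\\
\midrule
Geometric discount & $e^{-s}$ & $0$\\
Two geometric discounts & $e^{-s}+e^{-2s}$ & $(\sqrt5-2)/3$\\
Hyperbolic discount, $p>1$ & $(1+s)^{-p}$ & $2^{1/p}-1$\\
Geometric discount with a time limit & $e^{-s}\mathbf 1\{s<L\}$ & $\min\{1,(e^L-1)^{-1}\}$\\
Finite horizon & $\mathbf 1\{s<1\}$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
More generally, if $\alpha$ has a positive, log-convex $C^1$ density on $[0,\infty)$, then $\delta(\alpha)=2\Pr(\tau>s_{1/2})-1$, where the half-life $s_{1/2}$ solves $\alpha(s_{1/2})=\alpha(0)/2$.
\end{corollary}

Thus realizability gives no worst-case information if a time limit arrives before the discount has halved. The second row has a rational generating function, so some rollout length suffices. Theorem~\ref{thm:main} shows that this length must be at least of order $H$.

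\subsection{A fixed hyperbolic discount}

\begin{theorem}[Logarithmic minimax rate]\label{thm:hyperbolic}
Let $a_t\propto(1+t)^{-p}$ with $p>1$. As $k\to\infty$ and $n\to\infty$, respectively,
\[
\inf_n\Risk_{n,k}(a)\asymp k^{1-p},
\qquad
\Rb_n(a)\asymp(\log n)^{1-p},
\]
with constants depending only on $p$.
\end{theorem}

Truncation attains both rates without using $\sW$. A two-element class containing the ratio therefore gives the rate $n^{-1/2}$ for every geometric discount, but gives no improvement in rate for a hyperbolic one.

\section{Conclusion}

The sufficiency of occupancy-ratio realizability rests on memoryless time weights. With one-step data it extends to quasi-hyperbolic discounting and no further. For other shapes, the constant $\delta(\alpha)$ is the error that remains until the sample is exponentially large in the horizon. A smaller error requires more structure than a model for the ratio that represents the value.

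\medskip
\noindent\textbf{Limitations.}
The lower bounds use state spaces that grow with $n$, and $d_0$ is observed through samples, as in \cite{fore}. They do not apply when the ratio at each time step is realizable, or when a realizable value class is also given. We do not claim that the threshold $H^2$ in Theorem~\ref{thm:main} is sharp. We also do not determine the shortest sufficient rollout for a general rational law.

\begin{thebibliography}{99}
\bibitem{fedus} W.~Fedus, C.~Gelada, Y.~Bengio, M.~G. Bellemare, and H.~Larochelle. Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865, 2019.
\bibitem{foster} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919, 2021.
\bibitem{huang} A.~Huang, J.~Chen, and N.~Jiang. Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252, 2023.
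\bibitem{jia} Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
\bibitem{jianghuang} N.~Jiang and J.~Huang. Minimax value interval for off-policy evaluation and policy optimization. In \emph{NeurIPS}, 2020.
\bibitem{laibson} D.~Laibson. Golden eggs and hyperbolic discounting. \emph{Quarterly Journal of Economics}, 112:443--477, 1997.
\bibitem{liu} Q.~Liu, L.~Li, Z.~Tang, and D.~Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. In \emph{NeurIPS}, 2018.
\bibitem{pekoz} E.~A. Pek\"oz and A.~R\"ollin. New rates for exponential approximation and the theorems of R\'enyi and Yaglom. \emph{Annals of Probability}, 39:587--608, 2011.
\bibitem{uehara} M.~Uehara, J.~Huang, and N.~Jiang. Minimax weight and Q-function learning for off-policy evaluation. In \emph{ICML}, 2020.
\bibitem{fore} L.~van der Laan and N.~Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
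\bibitem{pbv} L.~van der Laan, V.~Syrgkanis, and N.~Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
\bibitem{vorobev} N.~N. Vorob'ev. Consistent families of measures and their extensions. \emph{Theory of Probability and Its Applications}, 7:147--163, 1962.
\bibitem{xie} T.~Xie, Y.~Ma, and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. In \emph{NeurIPS}, 2019.
\bibitem{yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13:768--774, 1985.
\end{thebibliography}

\appendix

\bigskip
\noindent Appendix~\ref{app:delta} establishes the properties of $\delta$. Appendix~\ref{app:reduction} turns a family of laws on short reward sequences into a pair of hard problems. Appendix~\ref{app:ladder} constructs that family, and Appendix~\ref{app:main} deduces the three theorems.

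\section{Properties of the discrepancy}\label{app:delta}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\delta^*\in[0,1]$ be the supremum in the lemma. If $m\in\mathcal M$, $\alpha(m')\le0$, and $\beta\ge0$, then $\alpha(m)\le\alpha(m-\beta m')$. Thus $\delta^*\le\delta(\alpha)$.

All claims are trivial if $\alpha$ has no mass on $(0,\infty)$. Otherwise $\alpha'\ne0$, since a nonzero finite measure is not a multiple of Lebesgue measure on $(0,\infty)$. Hence some $m_\circ\in\mathcal M$ has $\alpha(m_\circ')<0$.

The convex set $\{(\alpha(m),\alpha(m')):m\in\mathcal M\}$ is disjoint from the quadrant $(\delta^*,\infty)\times(-\infty,0)$. Separation gives $\beta_0,\beta\ge0$, not both zero, such that
\[
\beta_0\alpha(m)-\beta\alpha(m')\le\beta_0\delta^*\qquad(m\in\mathcal M).
\]
Taking $m=m_\circ$ shows that $\beta_0>0$. Therefore $\|\alpha+(\beta/\beta_0)\alpha'\|\le\delta^*$, which proves duality and attainment.

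Finally, $\delta(\alpha)=0$ means that $\alpha+\beta\alpha'=0$ on $(0,\infty)$ for some $\beta>0$. The solutions are the multiples of $e^{-s/\beta}\,ds$.
\end{proof}

\begin{lemma}[Discretization]\label{lem:discrete}
Let $\beta$ attain $\delta(\alpha)$. For $a=a^H$ and $q=(1+\beta H,-\beta H)$, we have $\Delta(q)\le\delta(\alpha)+O(1/H)$, with a constant depending only on $\alpha$.
\end{lemma}

\begin{proof}
If $\beta=0$, then $\Delta(q)\le\Pr(\tau>0)=\delta(\alpha)$. If $\beta>0$, then $\alpha'$ is a finite signed measure, so $\alpha$ has a density of bounded variation on $(0,\infty)$.

For $t\ge2$, let $\varphi_t(s)=(1-|Hs-t|)_+$. Integration by parts gives $\alpha'(\varphi_t)=H(a_t-a_{t-1})$. Thus
\[
b_t=(\alpha+\beta\alpha')(\varphi_t)+a_t-\alpha(\varphi_t).
\]
Both $Ha_t$ and $H\alpha(\varphi_t)$ are weighted averages of the density over $I_t=((t-1)/H,(t+1)/H)$. Hence $|a_t-\alpha(\varphi_t)|\le|\alpha'|(I_t)/H$. Since $\sum_t\varphi_t\le1$ and each point lies in at most two of the $I_t$, we obtain $\Delta(q)\le\delta(\alpha)+2\|\alpha'\|/H$.
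\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
In the last two rows, $\alpha'$ has an atom at the cutoff. The norms $\|\alpha+\beta\alpha'\|$ are $|1-\beta|+\beta/(e^L-1)$ and $1+\beta$, respectively. Minimizing over $\beta$ gives the entries.

For a log-convex density, put $g(s)=\sign(s-s_{1/2})$. Then $\int g\alpha'=\alpha(0)-2\alpha(s_{1/2})=0$. For every $\beta$, it follows that
\[
\|\alpha+\beta\alpha'\|\ge\int g\alpha=2\Pr(\tau>s_{1/2})-1.
\]
The function $-\alpha'/\alpha$ is nonincreasing, and it is positive because $\alpha$ is integrable. So $g(\alpha+\beta\alpha')\ge0$ for $\beta=-\alpha(s_{1/2})/\alpha'(s_{1/2})$, and equality holds there.

In the first three rows, the half-life satisfies $e^{-s_{1/2}}=1/2$, $e^{-s_{1/2}}=(\sqrt5-1)/2$, and $(1+s_{1/2})^p=2$, respectively. Substitution gives the entries.
\end{proof}

\section{From local laws to hard problems}\label{app:reduction}

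\begin{lemma}[Hiding the states]\label{lem:hide}
Let $P$ be a Markov kernel on a finite set $\mathcal Y$, with a label $z:\mathcal Y\to[-1,1]$. For $\theta=\pm1$, let $d_0^\theta$ be an initial law with occupancy $d_a^\theta$, and let $\nu^\theta$ be a law with full support. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item $\omega_\theta=d_a^\theta/\nu^\theta$ is a function of the label and is at most $2$;
\item the law of the first $k+1$ labels of the chain started from $\nu^\theta$ does not depend on $\theta$, and the same holds from $d_0^\theta$;
\item $d_a^\theta(z)=\theta v$, where $v\ge0$.
\end{enumerate}
Then $\Risk_{n,k}(a)\ge v$ for all $n$. If also $\nu^\theta P\le2\nu^\theta$, then $\Rb_n(a)\ge v(1-2n^22^{-k})$.
\end{lemma}

\begin{proof}
For target rollouts, use one action, $r=z$, and $\sW=\{\omega_+,\omega_-\}$. By (ii), the law of the observed labels does not depend on $\theta$.

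For behavior trajectories, let action $0$ apply $P$, and let action $1$ draw the next state from the probability law $2\nu^\theta-\nu^\theta P$. The target policy always takes action $0$. The product of $\nu^\theta$ and the uniform action law is stationary for the behavior policy. Relative to it, the occupancy ratio is $2\omega_\theta\mathbf 1\{A=0\}\le4$, and we let $\sW$ consist of these two functions.

Condition on the actions. Each trajectory splits into independent paths of $P$, started from $\nu^\theta$, $d_0^\theta$, or $2\nu^\theta-\nu^\theta P$. By (ii), the first $k$ labels of each path have a law that does not depend on $\theta$. No path has more than $k$ states unless action $0$ is taken $k$ times in a row. The two laws of all labels and actions are therefore within total variation distance $2n^22^{-k}$.

In either model, append to the state a coordinate in $\{1,\dots,I\}$ that is drawn uniformly and independently at every step. Then rename the states by a uniformly random label-preserving permutation. Every resulting problem satisfies (A1) and (A2), has value $\theta v$, and has the same $r$, $\pi$, and $\sW$.

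As $I\to\infty$, the observed appended coordinates are all distinct with probability tending to one. This event is independent of the labels and actions. On this event, given the labels and actions, the observed states are uniform over all tuples of distinct states with those labels. Thus the distance $\mathrm{TV}$ between the two data laws, averaged over permutations, exceeds the distance for labels and actions by $o(1)$.

Since $|\widehat V-v|+|\widehat V+v|\ge2v$, every estimator has average risk at least $v(1-\mathrm{TV})$. Let $I\to\infty$.
\end{proof}

Let $\sZ\subset[-1,1]$ be finite, and call $W=(z_0,\dots,z_k)\in\sZ^{k+1}$ a \emph{word}. Let $N\sim a$, and let $U$ be an independent delay with values in $\{0,\dots,T-2\}$. We seek a law $\Pi$ on words, signed measures $(\sigma_t)_{t\ge0}$ on words, and $\epsilon\in(0,1]$ with the following properties.

\begin{enumerate}[label=\textbf{(B\arabic*)}]
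\item \textit{Consistency.} For $\xi=\pm1$, each $\mu_t^\xi=\Pi+\xi\sigma_t$ is a probability law. The last $k$ letters under $\mu_t^\xi$ have the same law as the first $k$ letters under $\mu_{t+1}^\xi$.
\item \textit{Vanishing at the ends.} $\sigma_t=0$ for $t=0$, for $t$ in the support of $U$, and for $t\ge T$.
\item \textit{Balance.} $E\,\sigma_{N+U}(W)=\epsilon z_0\Pi(W)$ for every word $W$.
\end{enumerate}

\begin{lemma}[Gluing]\label{lem:glue}
Assume (B1)--(B3) and let $\eta\in(0,1)$. There is a chain satisfying (i)--(iii) of Lemma~\ref{lem:hide} with $v=(1-\eta)\epsilon E_\Pi(z_0^2)$ and $\omega_\theta\in[\eta,2]$. All its ratios $d_t^\theta/\nu^\theta$ and $\nu^\theta P^t/\nu^\theta$ lie in $[1/C_{\rm cov},C_{\rm cov}]$, where
\[
C_{\rm cov}=2\eta^{-2}\{1+2T\max_t\Pr(U=t)\}.
\]
Suppose in addition that consecutive letters differ by at most $\eta/3$ under $\Pi$, and that $|\Pr(U=t)-\Pr(U=t-1)|\le\eta/(6T)$ for all $t$. Then $\nu^\theta P\le2\nu^\theta$.
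\end{lemma}

\begin{proof}
The states are the triples $(\xi,\ell,W)$ with $\xi=\pm1$, $0\le\ell<T$, and $\mu_\ell^\xi(W)>0$. The label is $z_0$. A transition deletes the first letter and draws a new last letter from $\mu_{\ell+1}^\xi$, conditionally on its first $k$ letters being $z_1,\dots,z_k$. It then advances the clock $\ell$. When the clock reaches $T$, it is reset to $0$ and $\xi$ is redrawn uniformly. This kernel is well defined by (B1) and because $\mu_T^\xi=\Pi=\mu_0^{\pm}$. The first $k+1$ labels of a path spell the word of its starting state.

If $W$ has conditional law $\mu_\ell^\xi$ given $(\xi,\ell)$, the same is true after one step. In particular, $\varpi(\xi,\ell,W)=\mu_\ell^\xi(W)/(2T)$ is stationary, and its word has law $\Pi$. Define
\[
d_0^\theta=(1-\eta)\mathbf 1\{\xi=\theta\}\Pr(U=\ell)\mu_\ell^\xi(W)+\eta\varpi .
\]
Under $d_t^\theta$, the word has law $\Pi+(1-\eta)\theta E\sigma_{t+U}$. This formula remains valid after a clock reset, because the sign is then uniform and $\sigma$ vanishes from time $T$ onward.

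By (B2), the word has law $\Pi$ under $d_0^\theta$. By (B3), it has law $\omega_\theta\Pi$ under $d_a^\theta$, where
\[
\omega_\theta=1+\theta(1-\eta)\epsilon z_0\in[\eta,2].
\]
Set $\nu^\theta=d_a^\theta/\omega_\theta$. This is a probability law under which the word has law $\Pi$. Properties (i)--(iii) follow.

Put $C_0=1+2T\max_t\Pr(U=t)$. Stationarity gives $\eta\varpi\le d_t^\theta\le C_0\varpi$ for all $t$. Hence $\eta\varpi/2\le\nu^\theta P^t\le C_0\varpi/\eta$ for all $t\ge0$. This proves full support and the coverage bounds.

Under the additional hypotheses, $d_1^\theta/\varpi$ differs from $d_0^\theta/\varpi\ge\eta$ by at most $\eta/3$. So $d_1^\theta\le\frac43d_0^\theta$, and therefore $d_a^\theta P\le\frac43d_a^\theta$. Along any transition, $\omega_\theta$ increases by a factor of at most $\frac43$. Thus $\nu^\theta P\le\frac{16}9\nu^\theta$.
\end{proof}

\section{Construction of the local laws}\label{app:ladder}

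The next proposition includes a scale factor $\rho_H$ so that it also applies to the tail of a fixed horizon law.

\begin{proposition}[Lower bound from a test function]\label{prop:ladder}
Let $N_H$ be random times in $\{0,1,\dots\}$, let $\rho_H>0$, and let $\alpha$ be a locally finite measure on $(0,\infty)$. Suppose that $\rho_H^{-1}Ef(N_H/H)\to\alpha(f)$ for all $f\in C_c(0,\infty)$. Let $m\in C_c^\infty(0,\infty)$ satisfy
\[
\|m\|_\infty<1,\qquad\alpha(m)>v>0,\qquad\alpha(m')<0.
\]
Then there is $c>0$ such that, for all large $H$, the law of $N_H$ satisfies
\[
\Risk_{n,k}\ge\rho_Hv\quad(n\ge1,\ k\le cH),
\qquad
\Rb_n\ge\rho_Hv\quad(n\le e^{cH}).
\]
The constant $C_{\rm cov}$ of the hard problems is bounded uniformly in $H$.
\end{proposition}

\begin{proof}
Throughout, $H$ is large and constants do not depend on $H$. Write $N=N_H$ and $m_t=m(t/H)$, with $m(0)=0$.

\medskip\noindent\textit{Step 1: The averaged profile.}
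Let $m$ be supported in $[3s_0,s_1]$, where $s_0>0$. Let $\upsilon$ be independent of $N$, with a smooth density supported in $(0,s_*)$ for some $s_*\le s_0$. Put $U=\lfloor H\upsilon\rfloor$ and $T=\lceil s_1H\rceil$. For $0\le s\le s_0$, define
\[
F_H(s)=\rho_H^{-1}E\,m\Big(\frac{N+U}{H}+s\Big),
\qquad
F(s)=E\int m(t+\upsilon+s)\,\alpha(dt).
\]
All the translates of $m$ appearing here are supported in $[s_0,s_1]$, and $\rho_H^{-1}\Pr(N/H\in[s_0,s_1])$ is bounded. Thus $F_H''$ is uniformly bounded. Dominated convergence also gives $F_H(0)\to F(0)$ and $F_H'(0)\to F'(0)$. Choose $s_*$ and $\eta>0$ so small that
\[
(1-\eta)^2F(0)>v,\qquad F'(0)<0,\qquad\|m\|_\infty\le1-2\eta .
\]
Set
\[
\epsilon=Em_{N+U}=\rho_HF_H(0)\in(0,1),\qquad g_j=\frac{F_H(j/H)}{F_H(0)},\qquad\lambda=H(1-g_1).
\]
Then $Em_{N+U+j}=\epsilon g_j$, $g_0=1$, and $\lambda\to-F'(0)/F(0)>0$. The second differences of $g$ are $O(H^{-2})$. Hence there is $c_0\in(0,s_0/2]$ such that, uniformly for $1\le j\le c_0H$,
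\begin{equation}\label{eq:g}
\frac{\lambda}{2H}\le g_{j-1}-g_j\le\frac{2\lambda}{H},
\qquad
g_{j+1}-2g_j+g_{j-1}=O(H^{-2}).
\end{equation}

\medskip\noindent\textit{Step 2: Laws of one and two letters.}
The sequence $e_t=m_t+H(m_{t+1}-m_t)/\lambda$ is bounded uniformly in $t$ and $H$. Fix $h$, the reciprocal of an integer, with $h\le\eta/3$ and $h|e_t|\le\eta$. Let $\sZ=h\mathbb Z\cap[-1,1]$. Fix a symmetric, strictly positive law $\psi$ on $\sZ$ with $\psi(1)+\psi(-1)=1-\eta$. Below, $u$ and $y$ always range over the neighbors of $x$ in $\sZ$.

For neighbors $x<y$, define
\[
J(x,y)=J(y,x)=\frac{\lambda}{hH}\sum_{z\ge y}z\psi(z).
\]
By symmetry of $\psi$, this is positive and of order $1/H$. For every $x$, including the endpoints,
\begin{equation}\label{eq:drift}
\sum_yJ(x,y)(y-x)=-\frac\lambda Hx\psi(x).
\end{equation}
Let $\chi(x,y)=(y-x)\mathbf 1\{|y|>|x|\}$. Then $\chi(x,y)-\chi(y,x)=y-x$, and $\chi(\pm1,y)=0$. Define
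\[
K_t(x,y)=J(x,y)\{xm_t+\chi(x,y)e_t\},\qquad
J_t^\xi=J+\xi K_t,\qquad
\psi_t^\xi(x)=\psi(x)(1+\xi xm_t).
\]
Here $\psi_t^\xi$ will be the law of the letter at time $t$, and $J_t^\xi(x,y)$ will be the probability of seeing $x$ at time $t$ and $y$ at time $t+1$. Our choices give $\eta J\le J_t^\xi\le2J$ and $\psi_t^\xi\ge\eta\psi$. By \eqref{eq:drift},
\begin{equation}\label{eq:continuity}
\sum_y\{J_t^\xi(y,x)-J_t^\xi(x,y)\}
=\xi(m_t-e_t)\sum_yJ(x,y)(y-x)
=\psi_{t+1}^\xi(x)-\psi_t^\xi(x).
\end{equation}

Next, put $\bar K_j=\epsilon^{-1}EK_{N+U+j}$ and $D_j=\bar K_j-\bar K_{j-1}$. Explicitly,
\[
\bar K_j(x,y)=J(x,y)\big[xg_j+\chi(x,y)\{g_j+H(g_{j+1}-g_j)/\lambda\}\big].
\]
The definition of $\lambda$ gives
\begin{equation}\label{eq:K0}
\bar K_0(x,y)=xJ(x,y).
\end{equation}
By \eqref{eq:g}, there is $C_1\ge1$ such that, for $1\le j\le c_0H$,
\begin{equation}\label{eq:bounds}
\frac1{C_1H}\le hJ\le J\le\frac{C_1}H,\qquad
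|D_j|\le\frac{C_1}{H^2},\qquad
xD_j(x,y)\le-\frac1{C_1H^2}\quad\text{for }x=\pm1 .
\end{equation}
Set $c_1=\min\{c_0,\ \eta\min_x\psi(x)/(4C_1^4)\}$ and $k=\lfloor c_1H\rfloor$.

\medskip\noindent\textit{Step 3: A renewal equation.}
We construct numbers $\kappa_j(u,x,y)\ge0$, for $1\le j<k$, that satisfy $\sum_u\kappa_j(u,x,y)\le2C_1^2/H$ and
\begin{equation}\label{eq:renewal}
\sum_u(u-x)J(u,x)\kappa_j(u,x,y)
=D_j(x,y)-\sum_{i=1}^{j-1}\sum_uD_{j-i}(u,x)\kappa_i(u,x,y).
\end{equation}
Suppose they are constructed for all indices below $j$. Fix $(x,y)$ and call the right side $Y$. Its double sum has absolute value at most
\[
2C_1^3k/H^3\le1/(2C_1H^2).
\]
By \eqref{eq:bounds}, $|Y|\le2C_1/H^2$, and $xY<0$ when $x=\pm1$.

If $Y=0$, take $\kappa_j(\cdot,x,y)=0$. Otherwise let $u=x+h\sign(Y)$. This point belongs to $\sZ$, because at an endpoint the sign of $Y$ points inward. Put $\kappa_j(u,x,y)=|Y|/\{hJ(u,x)\}\le2C_1^2/H$, and assign zero to the other neighbor. This solves \eqref{eq:renewal} and completes the induction.

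Note that $\sum_{j,y}\kappa_j(u,x,y)\le4C_1^2c_1\le1$. We may therefore define a \emph{continuation rule} that depends on neither $t$ nor $\xi$. After a jump $u\to x$, the next jump occurs $j$ steps later and goes to $y$ with probability $\kappa_j(u,x,y)$. With the remaining probability there is no further jump. The rule is applied afresh after each jump.

\medskip\noindent\textit{Step 4: Laws of words.}
Say that a word jumps at position $j$ if $z_j\ne z_{j+1}$. For $0\le j<k$, put
\begin{equation}\label{eq:first}
R_{t,j}^\xi(x,y)=J_{t+j}^\xi(x,y)-\sum_{i=1}^j\sum_uJ_{t+j-i}^\xi(u,x)\kappa_i(u,x,y).
\end{equation}
Define $\mu_t^\xi$ as follows. With probability $R_{t,j}^\xi(x,y)$, the first jump of the word is $x\to y$ at position $j$, and the rest follows the continuation rule. The constant word $(x,\dots,x)$ has probability $\psi_t^\xi(x)-\sum_{j,y}R_{t,j}^\xi(x,y)$.

These probabilities are nonnegative. The double sum in \eqref{eq:first} is at most
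\[
4C_1^3c_1/H\le\eta/(C_1H)\le J_{t+j}^\xi(x,y),
\]
and $\sum_{j,y}R_{t,j}^\xi(x,y)\le4C_1c_1\le\eta\psi(x)$. Thus $\mu_t^\xi$ is a probability law whose first letter has law $\psi_t^\xi$.

The definition is affine in $\xi$, so $\mu_t^\xi=\Pi+\xi\sigma_t$. The law $\Pi$ is built from $\psi$, $J$, and $\kappa$, and does not depend on $t$. The measure $\sigma_t$ is linear in $m_t,\dots,m_{t+k}$. It therefore vanishes for $t\le s_0H$ and for $t\ge T$. This proves (B2).

To check (B1), draw a word from $\mu_t^\xi$ and delete its first letter. For $1\le j<k$, the first jump of the shortened word is $x\to y$ at position $j-1$ with probability
\[
R_{t,j}^\xi(x,y)+\sum_uJ_t^\xi(u,x)\kappa_j(u,x,y)=R_{t+1,j-1}^\xi(x,y).
\]
After that jump, the word follows the continuation rule. Hence its law agrees with that of the first $k$ letters under $\mu_{t+1}^\xi$ on all nonconstant words. By \eqref{eq:continuity}, its first letter has law $\psi_{t+1}^\xi$. The two laws therefore agree on constant words as well.

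\medskip\noindent\textit{Step 5: Balance.}
The continuation rule does not depend on $t$ or $\xi$. By \eqref{eq:first}, Condition (B3) thus holds for all nonconstant words provided that
\[
\Gamma_j(x,y):=\bar K_j(x,y)-xJ(x,y)-\sum_{i=1}^j\sum_u\{\bar K_{j-i}(u,x)-xJ(u,x)\}\kappa_i(u,x,y)
\]
vanishes for $0\le j<k$. Equation~\eqref{eq:K0} gives $\Gamma_0=0$. It also gives $\bar K_0(u,x)-xJ(u,x)=(u-x)J(u,x)$. Hence $\Gamma_j-\Gamma_{j-1}$ is the right side of \eqref{eq:renewal} minus its left side, which is zero.

Summed over all words beginning with $x$, Condition (B3) reads $x\psi(x)Em_{N+U}=\epsilon x\psi(x)$, which is true. By subtraction, (B3) holds for constant words too.

\medskip\noindent\textit{Step 6: Conclusion.}
Since $\upsilon$ has a smooth density, $\Pr(U=t)=O(H^{-1})$ and $\Pr(U=t)-\Pr(U=t-1)=O(H^{-2})$ uniformly in $t$. Also $T=O(H)$, $U\le T-2$, and $h\le\eta/3$. All hypotheses of Lemma~\ref{lem:glue} therefore hold, with $C_{\rm cov}$ bounded and $E_\Pi(z_0^2)\ge1-\eta$. Lemma~\ref{lem:hide} gives
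\[
\Risk_{n,k}\ge(1-\eta)^2\rho_HF_H(0),
\qquad
\Rb_n\ge(1-\eta)^2\rho_HF_H(0)(1-2n^22^{-k}).
\]
Shorter rollouts can only increase the minimax risk. Moreover, $2n^22^{-k}\to0$ uniformly over $n\le2^{c_1H/3}$. The proposition follows with $c=c_1(\log2)/3$.
\end{proof}

\section{Proofs of the main theorems}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), we may assume $v>0$. Lemma~\ref{lem:dual} gives $m\in\mathcal M$ with $\alpha(m)>v$ and $\alpha(m')\le0$. Let $m_\circ$ be as in the proof of that lemma. For small $\eta>0$, the function $(1-2\eta)m+\eta m_\circ$ satisfies the three strict inequalities of Proposition~\ref{prop:ladder}. Apply that proposition with $N_H=\lfloor H\tau\rfloor$ and $\rho_H=1$.

For (b), combine Proposition~\ref{prop:upper} and Lemma~\ref{lem:discrete}, using $\|q\|_1=1+2\beta H$ and $\Risk_{n,k}\le\Risk_{n,1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
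(a) Suppose there is no such recurrence. On finitely supported sequences with $m_0=\dots=m_k=0$, consider the linear functionals
\[
m\mapsto Em_{N+j}=\sum_{t>k}a_{t-j}m_t,\qquad0\le j\le k.
\]
The functional with $j=0$ is not in the span of the others. So there is $m$ with $\epsilon:=Em_N>0$ and $Em_{N+j}=0$ for $1\le j\le k$. Scale it so that $\sum_t|m_t|\le1$.

Let $\Pi$ be uniform on $\{-1,1\}^{k+1}$, let $U=0$, and put
\[
\sigma_t(W)=\Pi(W)\sum_{j=0}^km_{t+j}z_j .
\]
Summing out a letter removes its term from the sum, which gives (B1). Conditions (B2) and (B3) follow from the choice of $m$, for large $T$. Lemmas~\ref{lem:glue} and~\ref{lem:hide} with $\eta=1/2$ give $\Risk_{n,k}(a)\ge\epsilon/2$ for every $n$.

(b) A linear recurrence makes the generating function rational, so necessity follows from (a). Conversely, let $Q$ be its denominator in lowest terms. The generating function is bounded on the open unit disc, so $Q$ has no zero in the closed disc. The Taylor coefficients of $1/Q$ are therefore absolutely summable.

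Let $q$ be $2Q$ times a sufficiently long Taylor polynomial of $1/Q$. Its coefficients satisfy $|q_0-2|+\sum_{j\ge1}|q_j|\le1$, and $\sum_tb_t\zeta^t$ is a polynomial. For $k$ at least as large as both degrees, Proposition~\ref{prop:upper} applies with $\Delta(q)=0$.

(c) For $k=1$, the recurrence in (a) is $a_{t+1}=\gamma a_t$ for $t\ge1$. Since $a$ is nonnegative and summable, we may take $\gamma\in[0,1)$. Conversely, $q=(1,-\gamma)/(1-\gamma)$ then has $\Delta(q)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyperbolic}]
We have $\Pr(N>j)\asymp j^{1-p}$. The upper bounds follow from \eqref{eq:truncate}, with $j=k$ and $j=\lfloor\frac12\log_2n\rfloor$, respectively.

For the lower bounds, take $N_H=N$ and $\rho_H=H^{1-p}$. By convergence of Riemann sums, the convergence hypothesis of Proposition~\ref{prop:ladder} holds with $\alpha(ds)\propto s^{-p}\,ds$. The functions $s^{-p}$ and $s^{-p-1}$ are linearly independent, so the functionals $m\mapsto\alpha(m)$ and $m\mapsto\alpha(m')$ are too. Hence some $m\in C_c^\infty(0,\infty)$ with $\|m\|_\infty<1$ has $\alpha(m)>0>\alpha(m')$. Apply Proposition~\ref{prop:ladder} with $v=\alpha(m)/2$, taking $H=\lceil k/c\rceil$ for rollouts and $H=\lceil(\log n)/c\rceil$ for behavior trajectories.
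\end{proof}

\end{document}
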